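# A Linear-Time Block Subgradient Method for Optimization over Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient methods for weakly convex optimization over the Stiefel manifold $\mathrm{St}(n,p)$ take $\mathcal O(\varepsilon^{-4})$ iterations to reach an $\varepsilon$-stationary point, and each iteration multiplies dense matrices. The randomized submanifold subgradient method of Cheung, Wang, Yue and So, which uses $\ell$ blocks, spends $\mathcal O(np^2/\ell)$ operations to update $\mathcal O(np/\ell)$ entries. We give a block method that needs $\mathcal O(\ell\varepsilon^{-4})$ iterations for a partition-free stationarity measure, with no independence assumption on the oracle. From a sparse starting point and with fast matrix multiplication, its total cost is $\mathcal O(np\,\varepsilon^{-4})$ operations plus one polar decomposition. Apart from that decomposition, this is the cost of the subgradient method without any constraint. With classical multiplication and an arbitrary start, the cost is $\mathcal O(np\,\varepsilon^{-4}+np^2\varepsilon^{-3})$. The output is exactly feasible, and with high probability all queries lie within $\mathcal O(\varepsilon)$ of the manifold. The main idea is that the iterates travel a dimension-free Frobenius distance, so all products with them can be sampled.

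## 1 Introduction

We study the problem

$$\min\ f(X)\quad\text{s.t.}\quad X\in\mathcal M:=\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I\},\tag{1}$$

where $n\ge p$. The function $f$ is $L$-Lipschitz and $\tau$-weakly convex on an open convex set $\Omega\supseteq\mathcal M$. Here $\tau\ge0$, and weak convexity means that $f+\frac\tau2\|\cdot\|^2$ is convex. Robust subspace recovery and orthogonal dictionary learning have this form [LCD+21].

When $p$ is large, the constraint itself is expensive. A subgradient has $np$ entries, but projecting it onto a tangent space takes $\mathcal O(np^2)$ operations. The Riemannian subgradient method of [LCD+21] therefore costs $\mathcal O(np^2\varepsilon^{-4})$. Fast matrix multiplication with exponent $\omega$ lowers the overhead from $p$ to $p^{\omega-2}$, but does not remove it. The exponent of $\varepsilon$ is already optimal for dimension-free unconstrained problems [LP26]. We therefore ask whether the overhead in $p$ is necessary.

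Coordinate-type methods make each iteration cheaper; see [GHN22, HPT25] for smooth objectives. The closest work to ours is the randomized submanifold subgradient method (RSSM) of Cheung, Wang, Yue and So [CWYS24], which updates two of $\ell$ column blocks at cost $\mathcal O(np^2/\ell)$. Their Theorem 4.9 yields $\mathcal O(\ell^4\varepsilon^{-4})$ iterations, provided that the oracle selects its subgradient independently of the sampled blocks. A revised version of their paper, whose analysis also uses a partition-dependent metric, reports $\mathcal O(\ell^{2/3}\varepsilon^{-4})$. Since $\ell\le p$, the resulting cost bound is no better than $np^{5/3}\varepsilon^{-4}$.

Other methods relax feasibility. The subgradient landing method [CHGG26] avoids retractions, and the penalty method of [DKNM26] projects only once. For (1), both approaches still need dense products in every step. The same holds for the $\mathcal O(\varepsilon^{-3})$ method of [ZDLS26], which also requires a proximal oracle. For convex problems, *sliding* reduces the number of expensive operations to the square root of the number of subgradient steps [Lan16, LLZ20, TJNO20]. Applied to the subproblems below, sliding alone leaves $\varepsilon^{-3}$ dense products.

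We propose the *sampled tangent subgradient method* (STSM) and prove the following. In this summary, $L$, $\tau$ and the initial gap are treated as constants.

- **Linear cost.** If the starting point has $\mathcal O(n)$ nonzero entries, STSM with fast multiplication uses $\mathcal O(np\,\varepsilon^{-4})$ operations and one polar decomposition (Theorem 4.8). No relation among $n$, $p$ and $\varepsilon$ is required. The amortized cost of an iteration is $\mathcal O(np/\ell)$, which is the cost of reading one block.
- **Arbitrary starts.** With classical multiplication and any feasible start, the same algorithm costs $\mathcal O(np\,\varepsilon^{-4}+np^2\varepsilon^{-3})$.
- **A weaker oracle.** The blocks may be any balanced partition of the entries, and the oracle may return any partial subgradient. With such an oracle, RSSM can stall (Example 2.2).
- **A partition-free measure.** The bound $\mathcal O(\ell\varepsilon^{-4})$ holds for a measure that dominates both the usual Moreau measure and that of [CWYS24, (29)] at the same proximal parameter.

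These gains have a price. Unlike RSSM, STSM queries $f$ slightly off the manifold. Moreover, the bound $\mathcal O(np\,\varepsilon^{-4})$ uses $\omega<19/8$, so it is an asymptotic operation count rather than a claim about practical speed.

Several ingredients are borrowed. Tangent subproblems come from [CMSZ20], and their alternation with normal corrections from [LXY24]. We sample matrix products as in [DKM06]. Our subproblem solver combines sliding and block subgradient steps [DL15] with Tseng's splitting [Tse00] and the anchored variance reduction of [CJST19, AM22]. The constraint residual is tracked by a recursive estimator in the style of [NLST17]. Our contribution is to sample only the displacement from the starting point, and to schedule the samples so that together they cost no more than the subgradient steps. Table 1 compares the bounds.

Table 1: Orders of complexity for (1), excluding the oracle's own work. Each row uses the stationarity measure of its paper.

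| Method | Iterations | Total operations | Feasible |
|---|---|---|---|
| [LCD+21] | $\varepsilon^{-4}$ (full) | $np^2\varepsilon^{-4}$ | all iterates |
| [CHGG26] | $\varepsilon^{-4}$ (full) | $np^2\varepsilon^{-4}$ | approximately |
| RSSM [CWYS24] | $\ell^4\varepsilon^{-4}$ | $\ell^3np^2\varepsilon^{-4}$ | all iterates |
| RSSM, revised version | $\ell^{2/3}\varepsilon^{-4}$ | $\ell^{-1/3}np^2\varepsilon^{-4}$ | all iterates |
| **STSM**, classical products, any start | $\ell\varepsilon^{-4}$ | $np\,\varepsilon^{-4}+np^2\varepsilon^{-3}$ | output |
| **STSM**, fast products, sparse start | $\ell\varepsilon^{-4}$ | $np\,\varepsilon^{-4}+np^2$ | output |

## 2 Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, also on pairs of matrices. Let $\mathrm{sym}(A)=(A+A^\top)/2$, and let $\mathbb S^p$ be the space of symmetric $p\times p$ matrices. The projection onto the ball of radius $r$ about the origin is $\Pi_r$. Fix a partition of the $np$ entries into $\ell\ge1$ blocks, each of size $\mathcal O(np/\ell)$. The matrix $\xi_{(i)}$ agrees with $\xi$ on block $i$ and is zero elsewhere. Unless stated otherwise, $\mathcal O(\cdot)$ hides only absolute constants.

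Arithmetic operations, comparisons, square roots, rounding and uniform random draws have unit cost. Following [CWYS24, Proposition 3.5], we charge $\mathcal O(np^2)$ for a polar decomposition and do not count work done inside the oracle.

### 2.1 Geometry of the Stiefel Manifold

If $Z=U\Sigma V^\top$ is a thin singular value decomposition, then $\mathcal P(Z):=UV^\top$ is a nearest point of $\mathcal M$, and $\mathrm{dist}(Z,\mathcal M)=\|\Sigma-I\|$. The tangent space at $Y\in\mathcal M$ is $T_Y=\{\xi:\mathrm{sym}(Y^\top\xi)=0\}$, with orthogonal projection $\mathcal P_{T_Y}(\xi)=\xi-Y\mathrm{sym}(Y^\top\xi)$. The following standard estimates are proved in Appendix A.

**Lemma 2.1.** *Let $Y,Y'\in\mathcal M$ and $\xi,Z\in\mathbb R^{n\times p}$, with $\mathrm{dist}(Z,\mathcal M)<1$. Then:*

*(a) $\|\mathrm{sym}(Y^\top(Y'-Y))\|\le\frac12\|Y'-Y\|^2$.*

*(b) $\mathrm{dist}(Y+\xi,\mathcal M)\le\|\mathrm{sym}(Y^\top\xi)\|+\frac12\|\xi\|^2$.*

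*(c) $\|Z-\frac12Z(Z^\top Z-I)-\mathcal P(Z)\|\le2\,\mathrm{dist}(Z,\mathcal M)^2$.*

### 2.2 Weak Convexity and Partial Subgradients

By compactness, there is $r_0>0$ such that $\Omega$ contains every point within distance $r_0$ of $\mathcal M$. The Clarke subdifferential $\partial f(X)$ is the convex subdifferential of $f+\frac\tau2\|\cdot\|^2$ shifted by $-\tau X$ [Via83]. In particular, it is a singleton wherever $f$ is differentiable. A point $Y\in\mathcal M$ is *stationary* if $0\in\partial_{\mathcal M}f(Y):=\mathcal P_{T_Y}(\partial f(Y))$.

Given $X\in\Omega$ and a block $i$, a *partial subgradient oracle* returns $G_{(i)}$ for some $G\in\partial f(X)$. The choice of $G$ may depend on $i$ and on the past. Outside $\Omega$ the answer is arbitrary. Assumption 3.4 of [CWYS24] forbids dependence on $i$, and RSSM needs some restriction of this kind.

**Example 2.2.** Let $p=\ell\ge3$ and $n=p+1$, with one column per block. Take $f(X)=\max_jX_{nj}$ and $X^0=[I\ \,0]^\top$. Then $\partial f(X^0)=\mathrm{conv}\{e_ne_j^\top\}\subseteq T_{X^0}$, so $X^0$ is not stationary. However, for every pair of columns some $e_ne_j^\top$ vanishes on both. The oracle may therefore always return zero, and RSSM never moves.

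### 2.3 Matrix Multiplication and Concentration

Two $s\times s$ matrices can be multiplied in $\mathcal O(s^{2+\alpha})$ operations. *Classical* multiplication has $\alpha=1$. By *fast* multiplication we mean $\alpha=3/8$, which is available because $\omega<2.373$ [LG14].

We also use the following inequality [Pin94, Theorem 3.5]. If $M$ is a finite sum of martingale differences in a Euclidean space, with norms bounded by constants $b_j$, then

$$\mathbb P(\|M\|\ge t)\le2\exp\Big(-\frac{t^2}{2\sum_jb_j^2}\Big)\qquad(t>0).\tag{2}$$

By orthogonality of the differences, also $\mathbb E\|M\|^2\le\sum_jb_j^2$.

## 3 Sampled Tangent Subgradient Method

Fix $X^0\in\mathcal M$, a positive number $\Delta\ge f(X^0)-\min_{\mathcal M}f$, and $0<\lambda\le\frac1{2(\tau+L)}$. We call $X^0$ *sparse* if it has $\mathcal O(n)$ nonzero entries, as $[I\ \,0]^\top$ does. The accuracy is governed by a perfect square

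$$S=m^2\ge S_0:=\max\Big\{9,\ \frac2{r_0},\ \log\Big(1+\frac{\Delta}{\lambda L^2}\Big)\Big\},$$

which will be of order $L/\varepsilon$. Set

$$r=\frac{\lambda L}S,\qquad K=\Big\lceil\frac{\Delta S^2}{\lambda L^2}\Big\rceil,\qquad D=4Kr,\qquad\beta=\frac{8L}r,\qquad\gamma=\frac1{\beta S},$$

$$s_1=\lceil D^2m\rceil,\qquad s_2=\lceil D^2S^2\rceil,\qquad s_3=\lceil D^2S^3\rceil,\qquad s_4=\lceil D^4S^2/r^2\rceil.$$

These choices give

$$r\le\frac1{2S}<\frac1{16},\qquad3r<r_0,\qquad(\tau+L)r^2\le\frac{r^2}\lambda=\frac{Lr}S.\tag{3}$$

The method runs for $K$ *epochs*. Each epoch has $S$ *rounds*, and each round has $\ell S$ block steps, which we call *iterations*. With high probability an epoch moves by at most $4r$, so the whole run stays within distance $D$ of $X^0$.

### 3.1 Sampled Products

Sampling a product with $H\in\mathcal M$ directly gives a variance bound proportional to $\|H\|^2=p$. We therefore sample only the part $H-X^0$.

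**Definition 3.1** (Sampled Product). Let $H\in\mathbb R^{n\times p}$, $V\in\mathbb R^{p\times p}$ and $s\ge1$. If $s\ge p$, put $[HV]_s=HV$. Otherwise write $(H-X^0)V=\sum_jR_j$, where $R_j$ is column $j$ of the first factor times row $j$ of the second. Draw $j_1,\dots,j_s$ independently with probabilities $\pi_j\propto\|R_j\|$, and put

$$[HV]_s=X^0V+\frac1s\sum_{a=1}^s\frac{R_{j_a}}{\pi_{j_a}}.$$

The sum is omitted if all $R_j$ vanish. For $V\in\mathbb R^{n\times p}$, define $[H^\top V]_s$ in the same way from $(X^0)^\top V$ and $(H-X^0)^\top V$. Every evaluation uses fresh samples.

**Lemma 3.2.** *The error of a sampled product is a sum of $s$ independent mean-zero matrices, each of norm at most $2\|H-X^0\|\|V\|/s$. Its second moment is at most $\|H-X^0\|^2\|V\|^2/s$. The product costs $\mathcal O(np^{1+\alpha})$ operations, and only $\mathcal O(np\,s^\alpha)$ if $X^0$ is sparse.*

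*Proof.* Let $s<p$. Each draw $R_{j_a}/\pi_{j_a}$ has mean $\sum_jR_j$. Its norm is $\sum_j\|R_j\|$, which is at most $\|H-X^0\|\|V\|$ by the Cauchy–Schwarz inequality. This gives both error bounds.

Computing the probabilities and drawing the indices costs $\mathcal O(np)$. The sampled sum is the product of a matrix with at most $n$ rows and $s$ columns and an $s\times p$ matrix. It splits into $\mathcal O(np/s^2)$ products of order $s$, for a cost of $\mathcal O(np\,s^\alpha)$. The product with $X^0$ costs $\mathcal O(np)$ if $X^0$ is sparse.

Finally, an exact product splits into $\mathcal O(n/p)$ products of order $p$ and costs $\mathcal O(np^{1+\alpha})$. This covers a general $X^0$ and the case $s\ge p$. □

### 3.2 Epochs and Block Steps

Each epoch of Algorithm 1 takes a nearly tangent step and then a Newton–Schulz step toward $\mathcal M$. The matrix $C^k$ estimates $(Z^k)^\top Z^k-I$.

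---

**Algorithm 1** Sampled Tangent Subgradient Method

1. Set $Z^0=X^0$ and $C^0=0$.
2. For $k=0,\dots,K-1$:
   - (a) Set $Z^{k+1}=X^k+\mathrm{Tangent}(X^k)$, using Algorithm 2.
   - (b) Let $(j,s)=(0,s_4)$ if $S$ divides $k+1$, and $(j,s)=(k,s_3)$ otherwise. With $H=\frac12(Z^{k+1}+Z^j)$, set
   $$C^{k+1}=C^j+2\,\mathrm{sym}\big([H^\top(Z^{k+1}-Z^j)]_s\big).$$
   - (c) Set $X^{k+1}=Z^{k+1}-\frac12[Z^{k+1}C^{k+1}]_{s_3}$.
3. Output $\widehat Y=\mathcal P(Z^{k_*})$, where $k_*$ is drawn independently and uniformly from $\{0,\dots,K-1\}$.

---

The routine $\mathrm{Tangent}(X)$ seeks a short step $\xi$ for which $f(X+\xi)+L\|\mathrm{sym}(X^\top\xi)\|$ is small. Dualizing the norm leads to the following operator on $\mathbb R^{n\times p}\times\mathbb S^p$ and its sampled version:

$$\mathcal B(\xi,\Lambda)=\tfrac18\big(X\Lambda,\,-\mathrm{sym}(X^\top\xi)\big),\qquad\mathcal B_s(\xi,\Lambda)=\tfrac18\big([X\Lambda]_s,\,-\mathrm{sym}([X^\top\xi]_s)\big).$$

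Let $\mathrm{rd}(\cdot)$ round each entry down to a multiple of $\nu=L/(S\sqrt{np})$. Then $\|\mathrm{rd}(V)-V\|\le L/S$.

---

**Algorithm 2** $\mathrm{Tangent}(X)$

1. Draw $W\in\mathbb R^{n\times p}$ with independent entries uniform on $[0,r/(S\sqrt{np})]$. Set $\zeta=0\in\mathbb R^{n\times p}$ and $x_0=0\in\mathbb R^{n\times p}\times\mathbb S^p$.
2. For $t=0,\dots,S-1$:
   - (a) If $m$ divides $t$, reset the anchor: $w=0$ if $t=0$, and $w=\frac1m\sum_{j=t-m+1}^tx_j$ otherwise. After each reset, compute $b=\mathcal B_{s_2}(w)$.
   - (b) Set $c_t=(1-\frac1m)x_t+\frac1mw$, $\ q_t=b+\mathcal B_{s_1}(c_t-w)$, and $(a_t,a_t')=c_t-q_t$.
   - (c) Repeat $\ell S$ times. Draw a block $i$ uniformly. If $\|\zeta\|\le r$, query block $i$ at $X+W+\zeta$ and let $g_{(i)}$ be the answer plus $\tau\zeta_{(i)}$. Otherwise let $g_{(i)}=15L\zeta_{(i)}/\|\zeta\|$. Update
   $$\zeta\leftarrow\zeta-\gamma\,\mathrm{rd}\big(g_{(i)}+\beta(\zeta-a_t)_{(i)}\big).$$
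   - (d) Let $\xi_t$ be the mean of the $\ell S$ values of $\zeta$ preceding these updates. Set $\Lambda_t=\Pi_r(a_t')$ and $z_t=(\xi_t,\Lambda_t)$.
   - (e) Set $q_t'=b+\mathcal B_{s_1}(z_t-w)$ and $x_{t+1}=\Pi_{2r}(z_t+q_t-q_t')$.
3. Return $\Pi_r(\bar\xi)$, where $\bar\xi=\frac1S\sum_t\xi_t$.

---

Note that $\zeta$ is not reset between rounds.

Randomization is a familiar way to avoid points of nondifferentiability; see, e.g., [BHS22]. A fresh perturbation in every iteration would cost $np$ operations. Rounding lets one perturbation serve a whole epoch.

**Lemma 3.3** (Consistency of the Oracle). *Let $\mathrm{dist}(X,\mathcal M)\le r$. For almost every $W$, every query of Algorithm 2 is answered by $(\nabla f(X+W+\zeta))_{(i)}$.*

*Proof.* Since $\|W\|\le r/S$, all queries lie within $3r$ of $\mathcal M$, hence in $\Omega$. The matrix $\zeta$ always belongs to the countable set $\gamma\nu\mathbb Z^{n\times p}$. For each member $\zeta$ of this set with $\|\zeta\|\le r$, Rademacher's theorem shows that $f$ is differentiable at $X+W+\zeta$ for almost every $W$. Outside a countable union of null sets, $\partial f$ is therefore a singleton at every possible query. □

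### 3.3 Per-Iteration Complexity

**Proposition 3.4.** *Let $\kappa=1+\Delta/L$. Apart from its final polar decomposition, Algorithm 1 uses the following number of operations:*

*(a) $\mathcal O(Knp(S^2+p^\alpha S))$, for any $X^0$;*

*(b) $\mathcal O(\kappa^4(\lambda L)^{-2}KnpS^7)$, for sparse $X^0$ and classical multiplication;*

*(c) $\mathcal O(\kappa^{3/2}(\lambda L)^{-3/4}KnpS^2)$, for sparse $X^0$ and fast multiplication.*

*In case (c), each of the $K\ell S^2$ iterations has amortized cost $\mathcal O(\kappa^{3/2}(\lambda L)^{-3/4}np/\ell)$.*

*Proof.* An iteration changes one block of $\zeta$. The query point and $\|\zeta\|^2$ can therefore be updated in $\mathcal O(np/\ell)$ operations. The same holds for the running mean, because

$$\frac1J\sum_{j=0}^{J-1}\zeta_j=\zeta_0+\sum_{j=0}^{J-1}\Big(1-\frac{j+1}J\Big)(\zeta_{j+1}-\zeta_j),\qquad J=\ell S.$$

Excluding sampled products, the other work is $\mathcal O(np)$ per round. This totals $\mathcal O(npS^2)$ per epoch.

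An epoch uses $4S$ sampled products of size $s_1$, $2m$ of size $s_2$, and at most two of size $s_3$. The whole run uses at most $K/S$ of size $s_4$. Part (a) now follows from Lemma 3.2.

Since $D\le4\kappa S$, we have

$$s_1=\mathcal O(\kappa^2S^{5/2}),\quad s_2=\mathcal O(\kappa^2S^4),\quad s_3=\mathcal O(\kappa^2S^5),\quad s_4=\mathcal O(\kappa^4(\lambda L)^{-2}S^8).$$

For sparse $X^0$, and using $\lambda L\le1$, the sampled products cost

$$\mathcal O\Big(\kappa^{4\alpha}(\lambda L)^{-2\alpha}Knp\,\big(S^{1+5\alpha/2}+S^{1/2+4\alpha}+S^{5\alpha}+S^{8\alpha-1}\big)\Big).$$

For $\alpha=1$ the largest exponent is $7$. For $\alpha=3/8$ the four exponents are $31/16$, $2$, $15/8$ and $2$. □

## 4 Theoretical Analysis

We first show that a nonstationary point admits a good tangent step. We then show that Algorithm 2 does nearly as well as any such step, and that the sampled corrections keep the run close to $\mathcal M$.

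### 4.1 Surrogate Stationarity Measure

For $Y\in\mathcal M$, define

$$\Theta_\lambda(Y):=\frac1\lambda\max\Big\{\|Y'-Y\|:\ Y'\in\mathcal M,\ f(Y')+\frac1{2\lambda}\|Y'-Y\|^2\le f(Y)\Big\}.\tag{4}$$

The maximum is over a compact set containing $Y$, and $\Theta_\lambda$ is upper semicontinuous.

**Proposition 4.1.** *Let $Y\in\mathcal M$.*

*(a) $\Theta_\lambda(Y)\le2L$.*

*(b) Every minimizer $Y'$ of $f+\frac1{2\lambda}\|\cdot-Y\|^2$ over $\mathcal M$ satisfies*
$$\mathrm{dist}(0,\partial_{\mathcal M}f(Y'))\le\|Y'-Y\|/\lambda\le\Theta_\lambda(Y).$$

*(c) The measure $\Theta^{\mathfrak C}_\lambda$ of [CWYS24, (29)] satisfies $\Theta^{\mathfrak C}_\lambda(Y)\le\Theta_\lambda(Y)$ for every column partition $\mathfrak C$.*

*(d) $\Theta_\lambda(Y)=0$ if and only if $Y$ is stationary.*

*Proof.* Every $Y'$ admissible in (4) satisfies $\|Y'-Y\|^2/(2\lambda)\le L\|Y'-Y\|$, which gives (a).

The minimizer in (b) is admissible. Its optimality condition is $\mathcal P_{T_{Y'}}(Y-Y')/\lambda\in\partial_{\mathcal M}f(Y')$, which gives (b).

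The measure in (c) is $\|Y'-Y\|/\lambda$, where $Y'$ is a proximal point for a norm that dominates the Frobenius norm [CWYS24, Lemma A.2]. This point is also admissible.

If $\Theta_\lambda(Y)=0$, then $Y$ is stationary by (b). Conversely, suppose that some $G\in\partial f(Y)$ is normal to $T_Y$. Weak convexity, $\|G\|\le L$ and Lemma 2.1(a) give $f(Y')\ge f(Y)-\frac{\tau+L}2\|Y'-Y\|^2$ on $\mathcal M$. Hence only $Y$ is admissible. □

**Lemma 4.2** (Tangent Descent). *For every $Y\in\mathcal M$ there is $u\in T_Y$ with $\|u\|\le r/2$ and*

$$f(Y+u)\le f(Y)-\frac r8\Theta_\lambda(Y)+\frac{r^2}{64\lambda}.$$

*Proof.* Let $Y'$ attain (4), and put $d=\|Y'-Y\|=\lambda\Theta_\lambda(Y)$. If $d=0$, take $u=0$. Otherwise let $\theta=\min\{1,r/(2d)\}$ and $u=\theta\,\mathcal P_{T_Y}(Y'-Y)$. By Lemma 2.1(a), weak convexity and (4),

$$f(Y+u)\le f(Y+\theta(Y'-Y))+\frac{L\theta d^2}2\le f(Y)-\frac{\theta d^2}2\Big(\frac1\lambda-\tau-L\Big)\le f(Y)-\frac{\theta d^2}{4\lambda}.$$

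Finally, $\theta d^2=\min\{d^2,rd/2\}\ge rd/2-r^2/16$. □

### 4.2 Accuracy of One Epoch

Throughout this subsection, fix $X$ with

$$\mathrm{dist}(X,\mathcal M)\le r,\qquad\|X-X^0\|\le D.\tag{5}$$

Also fix a shift $W$ for which Lemma 3.3 holds, and a matrix $u$ with $\|u\|\le r/2$.

The function $\varphi(\zeta)=f(X+W+\zeta)+\frac\tau2\|\zeta\|^2$ is convex and $2L$-Lipschitz on the ball $\|\zeta\|\le r$. Its extension

$$\Phi(\zeta)=\min_{\|\zeta'\|\le r}\{\varphi(\zeta')+4L\|\zeta-\zeta'\|\}$$

is convex and $4L$-Lipschitz on $\mathbb R^{n\times p}$, and agrees with $\varphi$ on the ball.

The operator $\mathcal B$ is skew-adjoint. Its norm is at most $1/4$, since the spectral norm of $X$ is at most $2$. Let $w$ be the anchor in force in round $t$. Let $e_t$, $\eta_t$ and $\eta_t'$ be the sampling errors of $b$, $\mathcal B_{s_1}(c_t-w)$ and $\mathcal B_{s_1}(z_t-w)$. Then

$$q_t=\mathcal Bc_t+e_t+\eta_t,\qquad q_t'=\mathcal Bz_t+e_t+\eta_t'.\tag{6}$$

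The points $x_t$, $w$ and $c_t$ have norm at most $2r$. By Lemma 3.2 and (5),

$$\mathbb E\|e_t\|^2\le\frac{r^2}{16S^2},\qquad\mathbb E\|\eta_t\|^2\le\frac{\mathbb E\|c_t-w\|^2}{64m},\qquad\mathbb E\|\eta_t'\|^2\le\frac{\mathbb E\|z_t-w\|^2}{64m}.\tag{7}$$

The next lemma says that, summed over the rounds, the $\xi_t$ behave like exact proximal points of $\Phi$.

**Lemma 4.3** (Block Steps). *We have $\mathbb E\|z_t\|^2=\mathcal O(r^2)$ for all $t$, and*

$$\mathbb E\sum_{t=0}^{S-1}\big(\Phi(\xi_t)-\Phi(u)\big)\le\beta\,\mathbb E\sum_{t=0}^{S-1}\langle a_t-\xi_t,\xi_t-u\rangle+\mathcal O(Lr).$$

*Proof.* Consider an iteration of round $t$. Put $g=\nabla\varphi(\zeta)$ if $\|\zeta\|\le r$, and $g=15L\zeta/\|\zeta\|$ otherwise. Write

$$d:=\mathrm{rd}(g+\beta(\zeta-a_t))=\tilde g+\beta(\zeta-a_t),\qquad\|\tilde g-g\|\le L/S.$$

By Lemma 3.3, the update is $\zeta^+=\zeta-\gamma d_{(i)}$, and $d$ is determined before $i$ is drawn.

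*Second moments.* Let $h=a_t-\tilde g/\beta$, so that $d=\beta(\zeta-h)$ and $\|h\|\le\|a_t\|+2r$. By (6) and (7), $\mathbb E\|h\|^2=\mathcal O(r^2)$. The new block is $(1-\frac1S)\zeta_{(i)}+\frac1Sh_{(i)}$. Convexity of the squared norm and averaging over $i$ give

$$\mathbb E\|\zeta^+\|^2\le\Big(1-\frac1{\ell S}\Big)\mathbb E\|\zeta\|^2+\frac1{\ell S}\mathbb E\|h\|^2.$$

By induction, $\mathbb E\|\zeta\|^2=\mathcal O(r^2)$ throughout the epoch. Hence $\mathbb E\|z_t\|^2=\mathcal O(r^2)$ and $\mathbb E\|d\|^2=\mathcal O(L^2)$.

*A subgradient inequality.* We claim that

$$\langle\tilde g,\zeta-u\rangle\ge\Phi(\zeta)-\Phi(u)-\frac{3Lr}{2S}.\tag{8}$$

If $\|\zeta\|\le r$, this follows from convexity of $\varphi$ and $\|\zeta-u\|\le3r/2$. Otherwise $\|\zeta\|\ge2\|u\|$, so

$$\langle g,\zeta-u\rangle\ge15L(\|\zeta\|-\|u\|)\ge5L\|\zeta-u\|.$$

In that case $\langle\tilde g,\zeta-u\rangle\ge4L\|\zeta-u\|\ge\Phi(\zeta)-\Phi(u)$, which proves (8).

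*Summation.* Expanding $\|\zeta^+-u\|^2$ and averaging over $i$ gives

$$\mathbb E\langle d,\zeta-u\rangle=\frac\ell{2\gamma}\mathbb E\big(\|\zeta-u\|^2-\|\zeta^+-u\|^2\big)+\frac\gamma2\mathbb E\|d\|^2.$$

Insert (8), sum over all $\ell S^2$ iterations, and divide by $\ell S$. In each round, apply Jensen's inequality to the convex function $\zeta\mapsto\Phi(\zeta)+\beta\langle\zeta-a_t,\zeta-u\rangle$. We obtain

$$\mathbb E\sum_t\big(\Phi(\xi_t)-\Phi(u)+\beta\langle\xi_t-a_t,\xi_t-u\rangle\big)\le\frac{\|u\|^2}{2\gamma S}+\mathcal O(\gamma SL^2)+\frac{3Lr}2.$$

Since $\gamma S=r/(8L)$, the right side is $\mathcal O(Lr)$. □

**Lemma 4.4** (Basic Recursion). *Let $v\in\mathbb R^{n\times p}\times\mathbb S^p$ be a random point with $\|v\|\le2r$, which may depend on the entire epoch. Then*

$$\mathbb E\sum_{t=0}^{S-1}\langle c_t-q_t-z_t+\mathcal Bz_t,\,z_t-v\rangle\le\mathcal O(r^2).$$

*Proof.* Let $\tilde x=z_t+q_t-q_t'$, so that $\|x_{t+1}-v\|\le\|\tilde x-v\|$. Put

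$$N_t=\|c_t-z_t\|^2+\tfrac1m\|c_t-w\|^2.$$

We use the two identities

$$2\langle c_t-\tilde x,z_t-v\rangle=\|c_t-v\|^2-\|\tilde x-v\|^2+\|\tilde x-z_t\|^2-\|c_t-z_t\|^2,$$

$$\|c_t-v\|^2=\big(1-\tfrac1m\big)\|x_t-v\|^2+\tfrac1m\|w-v\|^2-\tfrac1{m-1}\|c_t-w\|^2.$$

Together they imply

$$2\langle c_t-q_t-z_t+q_t',z_t-v\rangle\le U_t+\|q_t-q_t'\|^2-N_t,\tag{9}$$

where

$$U_t=\big(1-\tfrac1m\big)\big(\|x_t-v\|^2-\|x_{t+1}-v\|^2\big)+\tfrac1m\big(\|w-v\|^2-\|x_{t+1}-v\|^2\big).$$

The first part of $U_t$ telescopes. Consider a group of $m$ rounds with a common anchor $w$, and let $w^+$ be the mean of its points $x_{t+1}$. By convexity, the second part of $U_t$ sums over this group to at most $\|w-v\|^2-\|w^+-v\|^2$. Since $w^+$ is the next anchor, these terms telescope too. Thus $\sum_tU_t\le2\|v\|^2$.

By (7), $\mathbb E\|\eta_t\|^2\le\mathbb EN_t/64$ and $\mathbb E\|\eta_t'\|^2\le\mathbb EN_t/32$. By (6), $q_t-q_t'=\mathcal B(c_t-z_t)+\eta_t-\eta_t'$. Therefore

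$$\mathbb E\|q_t-q_t'\|^2\le3\Big(\frac1{16}+\frac1{64}+\frac1{32}\Big)\mathbb EN_t=\frac{21}{64}\mathbb EN_t.$$

It remains to replace $q_t'$ by $\mathcal Bz_t$ on the left side of (9). The error $\eta_t'$ has mean zero given everything computed before it, including $z_t$. Hence

$$-2\,\mathbb E\sum_t\langle\eta_t',z_t-v\rangle=2\,\mathbb E\Big\langle\sum_t\eta_t',v\Big\rangle\le\sum_t\mathbb E\|\eta_t'\|^2+4r^2\le\frac1{32}\sum_t\mathbb EN_t+4r^2.$$

Also, (7), Lemma 4.3 and the Cauchy–Schwarz inequality give $\mathbb E|\langle e_t,z_t-v\rangle|=\mathcal O(r^2/S)$.

Now sum (9) and take expectations. The total coefficient of $\sum_t\mathbb EN_t$ is $\frac{21}{64}+\frac1{32}-1<0$, and the remaining terms sum to $\mathcal O(r^2)$. □

**Proposition 4.5.** *Under (5), the output $\xi$ of Algorithm 2 satisfies, for every fixed $u$ with $\|u\|\le r/2$,*

$$\mathbb E\big[f(X+\xi)+L\|\mathrm{sym}(X^\top\xi)\|\big]\le f(X+u)+L\|\mathrm{sym}(X^\top u)\|+\mathcal O(Lr/S).$$

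*Proof.* Write $\mathcal A\zeta=\mathrm{sym}(X^\top\zeta)$. Let $\Lambda=r\mathcal A\bar\xi/\|\mathcal A\bar\xi\|$, with $\Lambda=0$ if $\mathcal A\bar\xi=0$, and set $v=(u,\Lambda)$.

Since $\Lambda_t=\Pi_r(a_t')$, we have $\langle a_t'-\Lambda_t,\Lambda_t-\Lambda\rangle\ge0$. Thus

$$\langle a_t-\xi_t,\xi_t-u\rangle\le\langle c_t-q_t-z_t,z_t-v\rangle.$$

Since $\mathcal B$ is skew-adjoint and $\|\Lambda_t\|\le r$,

$$\frac\beta S\sum_t\langle\mathcal Bz_t,z_t-v\rangle=\frac L{rS}\sum_t\big(\langle\mathcal A\xi_t,\Lambda\rangle-\langle\Lambda_t,\mathcal Au\rangle\big)\ge L\|\mathcal A\bar\xi\|-L\|\mathcal Au\|.$$

Lemmas 4.3 and 4.4 and the convexity of $\Phi$ now give

$$\mathbb E\big[\Phi(\bar\xi)+L\|\mathcal A\bar\xi\|\big]\le\varphi(u)+L\|\mathcal Au\|+\mathcal O(Lr/S).$$

Next we pass to $\xi=\Pi_r(\bar\xi)$. Let $\zeta'$ attain the minimum defining $\Phi(\bar\xi)$. Both $\|\xi-\zeta'\|$ and $\|\xi-\bar\xi\|$ are at most $\|\bar\xi-\zeta'\|$. As $\varphi$ and $L\|\mathcal A(\cdot)\|$ are $2L$-Lipschitz,

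$$\varphi(\xi)+L\|\mathcal A\xi\|\le\varphi(\zeta')+4L\|\bar\xi-\zeta'\|+L\|\mathcal A\bar\xi\|=\Phi(\bar\xi)+L\|\mathcal A\bar\xi\|.$$

Finally, by (3), $|\varphi(\zeta)-f(X+\zeta)|\le L\|W\|+\tau r^2/2=\mathcal O(Lr/S)$ on the ball. Averaging over $W$ completes the proof. □

### 4.3 Near Feasibility of the Iterates

Let $Y^k=\mathcal P(Z^k)$ and $\delta_k=\|X^k-Y^k\|$. The algorithm computes only one of the points $Y^k$. For $k\ge1$, define the errors

$$E^k=C^k-\big((Z^k)^\top Z^k-I\big),\qquad F^k=\tfrac12\big([Z^kC^k]_{s_3}-Z^kC^k\big).$$

Let $\mathcal G_k$ be the event that $\|E^j\|\le r/4$ and $\|F^j\|\le r/4$ for all $1\le j\le k$. The event $\mathcal G_0$ is certain.

**Lemma 4.6.** *Let $0\le k<K$. On $\mathcal G_k$ we have $\delta_k\le r$ and $\|X^k-X^0\|\le D$. Moreover,*

$$\mathbb E[\delta_k\mathbf 1_{\mathcal G_k}]=\mathcal O(r/S),\qquad\mathbb P(\mathcal G_k^c)\le4Ke^{-S^2/10^4}.$$

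*Proof.* We have $\delta_0=0$. If $\delta_{j-1}\le r$, then $\mathrm{dist}(Z^j,\mathcal M)\le2r$, because Algorithm 2 returns a step of norm at most $r$. By definition,

$$X^j=Z^j-\tfrac12Z^j\big((Z^j)^\top Z^j-I\big)-\tfrac12Z^jE^j-F^j.$$

Lemma 2.1(c) then gives

$$\delta_j\le8r^2+\|E^j\|+\|F^j\|.\tag{10}$$

On $\mathcal G_j$ the right side is at most $r$. By induction, on $\mathcal G_k$ we have, for all $j\le k$,

$$\delta_j\le r,\qquad\mathrm{dist}(Z^{j+1},\mathcal M)\le2r,\qquad\|X^j-Z^j\|\le3r,\qquad\|Z^{j+1}-Z^j\|\le4r.$$

In particular, $X^j$ and $Z^{j+1}$ lie within $4Kr=D$ of $X^0$.

Step 2(b) of Algorithm 1 samples the identity

$$(Z')^\top Z'-Z^\top Z=\mathrm{sym}\big((Z'+Z)^\top(Z'-Z)\big).$$

Thus $E^{k+1}$ is the sum of the errors from at most one product of size $s_4$ and at most $S$ products of size $s_3$. Multiply the errors made in epoch $j$ by $\mathbf 1_{\mathcal G_j}$, which is known when that epoch begins. The resulting sum $M$ is a sum of martingale differences, and $M=E^{k+1}$ on $\mathcal G_k$.

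For the product of size $s_4$ we have $\|H-X^0\|\le D/2$, so by Lemma 3.2 each of its differences has norm at most $2D^2/s_4$. Each of the other differences has norm at most $16Dr/s_3$. The squares of these bounds sum to at most

$$\frac{4D^4}{s_4}+S\cdot\frac{256D^2r^2}{s_3}\le\frac{260r^2}{S^2}.$$

On $\mathcal G_k\cap\{\|E^{k+1}\|\le r/4\}$ we have $\|C^{k+1}\|\le2r(2+2r)+r/4\le5r$. On this event, $F^{k+1}$ is a sum of $s_3$ martingale differences whose squared bounds sum to at most $25D^2r^2/s_3\le25r^2/S^2$.

Applying (2) to both sums yields $\mathbb P(\mathcal G_k\setminus\mathcal G_{k+1})\le4e^{-S^2/10^4}$, and the probability bound follows by summation. The second-moment bounds give

$$\mathbb E\big[(\|E^k\|+\|F^k\|)\mathbf 1_{\mathcal G_k}\big]=\mathcal O(r/S)\qquad(k\ge1).$$

Together with (10) and (3), this proves the bound on $\mathbb E[\delta_k\mathbf 1_{\mathcal G_k}]$. □

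### 4.4 Convergence of STSM to Stationary Points

Let $\mathcal F_k$ denote the history up to the computation of $X^k$. Then $\mathcal G_k\in\mathcal F_k$.

**Proposition 4.7** (Sufficient Decrease). *For $0\le k<K$, on the event $\mathcal G_k$,*

$$\mathbb E[f(Y^{k+1})\mid\mathcal F_k]\le f(Y^k)-\frac r8\Theta_\lambda(Y^k)+2L\delta_k+\mathcal O(Lr/S).$$

*Proof.* Write $X=X^k$, $Y=Y^k$ and $\xi=Z^{k+1}-X$. By Lemma 4.6, condition (5) holds and $\delta_k\le r$. Lemma 2.1(b) gives

$$\mathrm{dist}(X+\xi,\mathcal M)\le\delta_k+\|\mathrm{sym}(Y^\top\xi)\|+\tfrac12r^2\le\delta_k+\|\mathrm{sym}(X^\top\xi)\|+\tfrac32r^2.$$

Consequently,

$$f(Y^{k+1})\le f(X+\xi)+L\|\mathrm{sym}(X^\top\xi)\|+L\delta_k+\tfrac32Lr^2.$$

Let $u\in T_Y$ be given by Lemma 4.2. Then $f(X+u)\le f(Y+u)+L\delta_k$ and $\|\mathrm{sym}(X^\top u)\|\le\delta_k\|u\|\le r^2/2$. The claim follows from Proposition 4.5, Lemma 4.2 and (3). □

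We can now state the main result.

**Theorem 4.8.** *Let $f$ be $\tau$-weakly convex and $L$-Lipschitz on an open convex neighborhood of $\mathrm{St}(n,p)$, and let $X^0$, $\Delta$, $\lambda$ and $S$ be as in §3. There is an absolute constant $C_0\ge1$ such that, for every partial subgradient oracle, the output $\widehat Y\in\mathrm{St}(n,p)$ of Algorithm 1 satisfies*

$$\mathbb E\,\Theta_\lambda(\widehat Y)\le C_0L/S.$$

*In particular, let $0<\varepsilon\le L/S_0$, and let $S$ be the least perfect square with $S\ge C_0L/\varepsilon$. Then $\mathbb E\,\Theta_\lambda(\widehat Y)\le\varepsilon$ after*

$$\mathcal O\Big(\ell\Big(\frac{L^2\Delta}{\lambda\varepsilon^4}+\frac{L^2}{\varepsilon^2}\Big)\Big)$$

*iterations, each making at most one oracle call. With constants that depend only on $L$, $\Delta$ and $\lambda$, the total number of operations is*

*(a) $\mathcal O(np\,\varepsilon^{-4}+np^2\varepsilon^{-3})$, for any $X^0$ and classical multiplication;*

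*(b) $\mathcal O(np\,\varepsilon^{-9}+np^2)$, for sparse $X^0$ and classical multiplication;*

*(c) $\mathcal O(np\,\varepsilon^{-4}+np^2)$, for sparse $X^0$ and fast multiplication.*

*In (b) and (c), the term $np^2$ is the single polar decomposition.*

*Proof.* Let $V_k=\mathbb E[(f(Y^k)-\min_{\mathcal M}f)\mathbf 1_{\mathcal G_k}]$, so that $V_k\ge0$ and $V_0\le\Delta$. Since $\mathcal G_{k+1}\subseteq\mathcal G_k$, Proposition 4.7 and Lemma 4.6 give

$$V_{k+1}\le V_k-\frac r8\,\mathbb E[\Theta_\lambda(Y^k)\mathbf 1_{\mathcal G_k}]+\mathcal O(Lr/S).$$

Sum over $k<K$, and use $\Theta_\lambda\le2L$ outside $\mathcal G_k$. This yields

$$\mathbb E\,\Theta_\lambda(\widehat Y)\le\frac{8\Delta}{Kr}+\mathcal O(L/S)+8LKe^{-S^2/10^4}.$$

The first term is at most $8L/S$, because $Kr\ge\Delta S/L$. Since $S\ge S_0$, we have $K\le S^2e^S$, so the last term is also $\mathcal O(L/S)$. This proves the first claim.

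The number of iterations is $K\ell S^2$, and $S=\mathcal O(L/\varepsilon)$. The operation counts follow from Proposition 3.4. □

The choice $\lambda=1/(2(\tau+L))$ gives the STSM rows of Table 1. By Proposition 4.1(b), in expectation the output then lies within $\lambda\varepsilon$ of a feasible point that has a Riemannian subgradient of norm at most $\varepsilon$. The corresponding estimate in [CWYS24, Proposition 4.6(b)] loses a factor $\ell-1$.

For a comparison in the measure $\Theta^{\mathfrak C}_\lambda$ itself, take $\lambda=1/(2(\tau+(2\ell-1)L))$. Proposition 4.1(c) gives $\mathbb E\,\Theta^{\mathfrak C}_\lambda(\widehat Y)\le\varepsilon$ after $\mathcal O(\ell^2\varepsilon^{-4})$ iterations. The bound stated for this first-moment criterion after [CWYS24, Theorem 4.9] is $\mathcal O(\ell^4\varepsilon^{-4})$.

If $\Delta/L$ grows with the dimension, so do the constants in (b) and (c). Proposition 3.4(a) still bounds the amortized cost per iteration by $\mathcal O\big(\frac{np}\ell(1+p^\alpha\varepsilon/L)\big)$, with an absolute constant.

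**Theorem 4.9** (Almost-Sure Convergence). *For $j\ge1$, let $\widehat Y_j$ be the output in Theorem 4.8 for $\varepsilon_j=2^{-j}L/S_0$. Let $T_j$ be the total number of iterations in the first $j$ runs. Almost surely,*

$$\Theta_\lambda(\widehat Y_j)=o\big(T_j^{-1/4}\log^2T_j\big),$$

*and every accumulation point of $\{\widehat Y_j\}$ is stationary for (1).*

*Proof.* The series $\sum_jj^{-2}2^j\Theta_\lambda(\widehat Y_j)$ has finite expectation, so its terms tend to zero almost surely. Since $T_j$ is of order $16^j$, the rate follows.

Suppose that a subsequence of $\{\widehat Y_j\}$ converges to $Y$. By Proposition 4.1(b), there are $Y_j'\in\mathcal M$ and $G_j\in\partial f(Y_j')$ such that $Y_j'\to Y$ and $\mathcal P_{T_{Y_j'}}(G_j)\to0$ along this subsequence. The $G_j$ are bounded and $\partial f$ has a closed graph. Hence $0\in\partial_{\mathcal M}f(Y)$. □

## 5 Conclusion

For fixed problem constants and a sparse start, the orthogonality constraint adds only one polar decomposition to the $\mathcal O(np\,\varepsilon^{-4})$ cost of the Euclidean subgradient method. This holds for block updates with an arbitrary partial subgradient oracle. The proof uses queries near the manifold and the bound $\omega<19/8$. We do not know whether the same cost can be achieved with exactly feasible queries, with classical multiplication, or from a general dense starting point.

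## A Proof of a Technical Lemma

*Proof of Lemma 2.1.* (a) Since $Y^\top Y=(Y')^\top Y'=I$,

$$\mathrm{sym}(Y^\top(Y'-Y))=-\tfrac12(Y'-Y)^\top(Y'-Y).$$

Taking norms gives the claim.

(b) Let $\eta=\mathcal P_{T_Y}(\xi)$. Then $\|\xi-\eta\|=\|\mathrm{sym}(Y^\top\xi)\|$ and $(Y+\eta)^\top(Y+\eta)=I+\eta^\top\eta$. If $\sigma_j$ are the singular values of $\eta$, then

$$\mathrm{dist}(Y+\eta,\mathcal M)^2=\sum_j\Big(\sqrt{1+\sigma_j^2}-1\Big)^2\le\frac14\sum_j\sigma_j^4\le\frac14\|\xi\|^4.$$

The triangle inequality gives the claim.

(c) Let $Z=U\Sigma V^\top$ have singular values $\sigma_j\in(0,2)$. In the bases $U$ and $V$, the matrix in question is diagonal, with entries

$$\sigma_j-\tfrac12\sigma_j(\sigma_j^2-1)-1=-\tfrac12(\sigma_j-1)^2(\sigma_j+2).$$

Its norm is therefore at most $2\sum_j(\sigma_j-1)^2=2\,\mathrm{dist}(Z,\mathcal M)^2$. □
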